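\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Neural Gibbs Measures Provably Have Size-Free\\ Poincar\'e Constants at Any Depth and Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumar, Jha and Mukherjee proved that Langevin Monte Carlo (LMC) learns depth-2 nets once the weight decay exceeds a ``Villani threshold''. Their rate is set by the Poincar\'e constant of the Gibbs measure, and they left open the problem of bounding it. We solve this problem, and at every depth. Place their net on top of an arbitrary trainable feature map with bounded output. For the squared loss, above \emph{half} the Villani threshold, we bound the Poincar\'e constant independently of the width, the input dimension, the sample size and the feature map. For the logistic loss any positive weight decay suffices. The squared-loss result is sharp: we find the exact worst-case exponential rate at low temperature, the constant can be exponential in the width below our threshold, and the log-Sobolev constant can be exponential in the width at every weight decay. A second argument removes the threshold for fully connected nets of any fixed depth with bounded gates. As a consequence, LMC converges on these nets, and on depth-2 SoftPlus nets, in a number of steps that does not depend on their size.
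\end{abstract}

\section{Introduction}

Adding Gaussian noise to gradient descent is one of the few ways of training a neural net that can be analyzed without assuming large width or a model for the data. With a constant noise level this is the Langevin Monte Carlo algorithm. Run on a regularized loss $\tilde L$ at temperature $s$, it approximately samples the Gibbs measure $\mu_s\propto e^{-2\tilde L/s}$. The time it needs is governed by the Poincar\'e constant $C_{PI}$ of $\mu_s$ \cite{RRT,CEL}.

Kumar, Jha and Mukherjee \cite{KJM} used this to show that LMC minimizes the regularized population risk of depth-2 nets of any width on any bounded data. They require the weight decay to exceed a width-independent threshold, above which the loss is a Villani function \cite{GM,GJM}. That property shows that $C_{PI}$ is finite, but gives no estimate of it. Since both their run-time and their sample complexity scale with $C_{PI}$, it remained possible that both are exponential in the size of the net.

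They pose the estimation of $C_{PI}$ as an open problem. They also ask how it trades off against the log-Sobolev constant $C_{LSI}$, whether a discrete-time algorithm converges for SoftPlus gates, and whether more general nets can be treated. This work addresses these four questions.

\subsection{Summary of Results}

We study nets $x\mapsto a^\top\sigma(W\phi_\theta(x))$. The last two layers, the \emph{head}, are the net of \cite{KJM}. The \emph{backbone} $\phi_\theta$ is any trainable map into a ball of radius $B_x$. It may have any depth and architecture, and it need not even be continuous. Put $\lambda_*=L^2B_x^2\norm a_2^2$, where $L$ is the Lipschitz constant of $\sigma$. This is half of the squared-loss threshold in \cite{KJM}.

In Theorem \ref{thm:main} we bound $C_{PI}$ \emph{uniformly over all sizes, all data and all backbones}. The bound holds for weight decay $\lambda>\lambda_*$ with the squared loss, and for every $\lambda>0$ with the logistic loss. Theorem \ref{thm:sharp} shows that $\lambda_*$ is a true phase transition. For $\tanh$ heads of width $p$ with $\lambda_*=1$, labels bounded by $B_y$ and small $s$, the worst cases are as follows.
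\begin{center}
\begin{tabular}{lcc}
\hline
 & $\lambda>1$ & $\lambda<1$\\ \hline
$C_{PI}$ & bounded in $p$, with supremum $\exp\big(\big(\tfrac{2\lambda B_y^2}{\lambda^2-1}+o(1)\big)/s\big)$ & $e^{\Omega(p)}$\\
$C_{LSI}$ & $e^{\Omega(p)}$ & $e^{\Omega(p)}$\\ \hline
\end{tabular}
\end{center}

Theorem \ref{thm:any} shows that standard nets with bounded gates need no threshold. It gives a size-free bound at every $\lambda>0$, for the nets of \cite{KJM} and for fully connected nets of any fixed depth. Theorem \ref{thm:lmc} turns these bounds into a guarantee for LMC with a size-free number of steps and a size-free sample complexity.

\subsection{Comparison To Existing Literature}

\emph{Firstly,} the known isoperimetric inequalities that are uniform in the width are for one hidden layer \cite{CNZ,Wang}. Tiwary, Jhajharia and Banerjee \cite{TJB} study wide Bayesian nets, and prove a global log-Sobolev inequality for two-layer nets whose width is at least of order $n^2$, for $n$ samples. We know of no earlier Poincar\'e inequality for deep nets under these losses that holds with one constant for all widths and sample sizes.

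\emph{Secondly,} our bound is new at depth 2 as well, including in the mean-field scaling at temperature $\tau$. There Chewi, Nitanda and Zhang \cite{CNZ} obtain $C_{LSI}\le e^{O(1/\tau^2)}$ at all widths, for Lipschitz gates and losses. Wang \cite{Wang} obtains a bound polynomial in the one-neuron constant, but it grows with the input dimension and needs a width that is in general $e^{\Omega(1/\tau)}$. For bounded gates we get $e^{O(1/\tau)}$ at every width and dimension. This is the order of the usual bound for a single neuron.

\emph{Thirdly,} the usual perturbation principles yield log-Sobolev inequalities. By Theorem \ref{thm:sharp}(c), no such principle can prove Theorem \ref{thm:main}. The choice in \cite{KJM} to rely on the Poincar\'e inequality alone is therefore necessary at this level of generality.

\section{Related Works}

\subsection{Review of Works on Langevin Training of Neural Nets}
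Raginsky, Rakhlin and Telgarsky \cite{RRT} introduced the route from mixing to excess risk that \cite{KJM} follows. The Villani approach has since been extended to attention layers and low-rank adapters \cite{SKF}. For mean-field nets, convexity of the loss in the distribution of the neurons gives convergence up to a finite-width error \cite{CRW,Nit}. Our recentering step in Appendix \ref{app:any} is the Bregman decomposition used in \cite{Nit,CNZ}. A different line of work bounds the generalization gap and the loss along the Langevin diffusion without proving that it mixes \cite{HWV,TGH}.

\subsection{Review of Perturbation Methods for Isoperimetry}
The Holley--Stroock principle pays for the full oscillation of the loss. Here that is of order $\norm a_1^2/s$, which is $p/s$ for $a_j=\pm p^{-1/2}$. Dimension-free criteria for unbounded perturbations of a Gaussian measure \cite{AS,BP} need control of the whole gradient. They apply at depth 2 to the logistic loss, and to the squared loss at large weight decay, but they cannot be uniform in a backbone.

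We borrow several classical devices. These are the exponential weights of Davies \cite{Dav}, the $A_2$ condition from weighted Poincar\'e inequalities \cite{FKS}, Lyapunov functions \cite{BBCG} and the martingale method \cite{LY}. Conditioning on the hidden weights and bounding a score term is also the strategy of \cite{TJB}. Our Poincar\'e lower bound uses the slowing of a diffusion by a fast periodic potential \cite{LJ}.

\section{The Mathematical Setup of Neural Nets and Langevin Monte-Carlo}

\begin{definition}[{\bf The Nets and Their Losses}]\label{def:net}
Let $\sigma:\R\to\R$ be $L$-Lipschitz and fix $a\in\R^p$. Let $\phi_\theta(x)\in\R^d$ be measurable in a finite-dimensional parameter $\theta$ and in $x$, with $\norm{\phi_\theta(x)}\le B_x$. The trainable weights are $\omega=(\theta,W)$ with $W\in\R^{p\times d}$, and
\[
f(x;\omega)=a^\top\sigma(W\phi_\theta(x)),\qquad
\hat L(\omega)=\frac1n\sum_{i=1}^n\ell(f(x_i;\omega),y_i),\qquad
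\tilde L=\hat L+\frac\lambda2\norm\omega^2 .
\]
The MSE loss is $\ell=\frac12(f-y)^2$ with $|y|\le B_y$. The BCE loss is $\ell=\log(1+e^{-yf})$ with $y=\pm1$ and $B_y=1$. \emph{Depth 2} means that there is no $\theta$ and $\phi(x)=x$.
\end{definition}

A trained linear output layer is the case $p=1$, $\sigma(t)=t$.

\begin{definition}[{\bf The Gibbs Measure and Its Constants}]
Let $v=s/(2\lambda)$, $\gamma=N(0,vI)$ and $U=2\hat L/s$, so that $\mu_s=e^{-U}\gamma/Z$. Then $C_{PI}$ and $C_{LSI}$ are the least constants such that, for all $g\in C_c^\infty$,
\[
\Var_{\mu_s}(g)\le C_{PI}\,\E_{\mu_s}\norm{\nabla g}^2,\qquad
\Ent_{\mu_s}(g^2)\le 2C_{LSI}\,\E_{\mu_s}\norm{\nabla g}^2 .
\]
We also set
\[
\lambda_*=L^2B_x^2\norm a_2^2,\qquad \Lambda=\frac{\lambda_*}\lambda,\qquad
b_0=\sup_{\norm z\le B_x}\big|\E_\gamma\,a^\top\sigma(Wz)\big|,\qquad B=B_y+b_0 .
\]
\end{definition}

We call the head \emph{centered} if $\sigma$ is odd or $\sum_ja_j=0$, and then $b_0=0$. In general $b_0\le|\sum_ja_j|\,(|\sigma(0)|+LB_x\sqrt v)$. So both $\norm a_2$ and $b_0$ are of order one for the Gaussian outer weights of variance $1/p$ used in \cite{KJM}. A bound is \emph{size-free} if, given $\norm a_2$, $B_x$ and $B$, it does not depend on the widths, the input dimension or the sample. We assume $\lambda_*>0$, and $C$ denotes universal constants.

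\begin{definition}[{\bf Gradient Budget and Fully Connected Nets}]\label{def:fc}
If $\sigma$ and $\phi$ are $C^1$ and $\theta=(\theta_1,\dots,\theta_D)$ is split into blocks, let
\[
\Gamma=\sum_{k=1}^D\ \sup_{i,\ \theta_1,\dots,\theta_k}\ \E\norm{\nabla_{\theta_k}f(x_i;\omega)}^2 ,
\]
where the expectation is over $\theta_{k+1},\dots,\theta_D,W$ drawn from $\gamma$. A \emph{fully connected net} has $|\sigma|\le B_\sigma$, hidden widths at most $p$, blocks $\theta_k=W_k$, and
\[
h_0=x,\qquad h_k=\alpha p^{-1/2}\sigma(W_kh_{k-1}),\qquad \phi_\theta(x)=h_D .
\]
Here $\alpha>0$ is a gain and $B_x\ge\max(\norm x,\alpha B_\sigma)$.
\end{definition}

\begin{definition}[{\bf Langevin Monte Carlo}]\label{def:lmc}
For a learning rate $0<\eta<1/\lambda$, draw $\omega_0\sim\gamma$ and iterate
\[
\omega_{k+1}=\omega_k-\eta\nabla\tilde L(\omega_k)+\sqrt{s'\eta}\,\xi_k,\qquad s'=s(1-\eta\lambda/2),
\]
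with independent standard Gaussian vectors $\xi_k$.
\end{definition}

This is the algorithm of \cite{KJM} at temperature $s'$ and step-size $h=\eta s'/2$. Comparing it to $\mu_s$ instead of $\mu_{s'}$ removes a dimension-dependent bias.

\section{Main Results on Size-Free Isoperimetry for Nets of Any Depth and for Any Data}

\begin{theorem}[{\bf Any Backbone}]\label{thm:main}
Consider any net and any data as in Definition \ref{def:net}.
\begin{enumerate}
\item[(a)] For the MSE loss and $\lambda>\lambda_*$, with $m=1+B\sqrt{2/s}$ and $m_0=1+b_0\sqrt{2/s}$,
\[
C_{PI}\le v\,\frac{18(m+3)^2}{(1-\Lambda)^3}\exp\Big(\frac{\Lambda m^2}{1-\Lambda^2}+2m_0m\Big).
\]
\item[(b)] For the BCE loss and every $\lambda>0$, $\ C_{PI}\le Cv\exp\big(C(B+\Lambda)/s\big)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[{\bf Sharpness}]\label{thm:sharp}
Take the MSE loss, $\sigma=\tanh$, $a_j=p^{-1/2}$ and $B_x=1$, so that $\lambda_*=1$. Let $\mathsf P_p$ and $\mathsf{LS}_p$ be the suprema of $C_{PI}$ and $C_{LSI}$ over all $d$, all smooth backbones and all data with $|y_i|\le B_y$.
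\begin{enumerate}
\item[(a)] If $\lambda>1$, then $\displaystyle\lim_{s\to0}\,s\log\sup_p\mathsf P_p=\frac{2\lambda}{\lambda^2-1}B_y^2$.
\item[(b)] If $\lambda<1$ and $s$ is small enough, there is $c=c(\lambda,s)>0$ with $\mathsf P_p\ge ce^{cp}$ for all $p$.
\item[(c)] For all $\lambda,s>0$, $\ \mathsf{LS}_p\ge\frac v{32}e^{p/(2s)}$.
\end{enumerate}
\end{theorem}

The backbones behind (b) have very large gradients. With bounded gates, that is the only obstruction.

\begin{theorem}[{\bf Any Weight Decay}]\label{thm:any}
Let $|\sigma|\le B_\sigma$. For either loss and all $\lambda,s>0$ the following hold.
\begin{enumerate}
\item[(a)] At depth 2, with $A=(B_\sigma^2\norm a_2^2+B_\sigma\norm a_\infty B)/s$,
\[
C_{PI}\le Cv\,e^{CA},\qquad C_{LSI}\le Cv(1+\Lambda)\,e^{CA}.
\]
\item[(b)] For any backbone with gradient budget $\Gamma$,
\[
C_{PI}\le Cv\,(1+\Gamma/\lambda)\exp\big(C(B_\sigma^2\norm a_2^2+B^2)/s\big).
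\]
Fully connected nets have $\Gamma\le\lambda_*\sum_{k=1}^D(5\alpha^2L^2v)^k$ at every width.
\end{enumerate}
\end{theorem}

\begin{remark}
The mean-field scaling is $a_j=1/p$, $s=2\tau/p$ and $\lambda=\lambda_0/p$. There (a) reads
\[
C_{LSI}\le C\frac{\tau}{\lambda_0}\Big(1+\frac{L^2B_x^2}{\lambda_0}\Big)e^{CB_\sigma(B_\sigma+B_y)/\tau}\qquad\text{for all }p\text{ and }d .
\]
The proof of the Poincar\'e bound in (a) uses no regularity of the neurons. It applies equally when each neuron is replaced by a deep branch with its own weights and bounded output.
\end{remark}

For the learning guarantee, let the data be i.i.d. Write $\cR_0(\omega)=\E\,\ell(f(x;\omega),y)$, and let $\cR_M$ be the same risk with $\ell$ replaced by $\min(\ell,M)$. For MSE and $M=2B_y^2$, it bounds the risk of the net clipped to $[-B_y,B_y]$. For BCE and $M=\log2$, it bounds $\log 2$ times the classification error.

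\begin{theorem}[{\bf LMC at a Size-Free Rate}]\label{thm:lmc}
Suppose that for every sample $\hat L$ is $C^2$, $C_{PI}\le cv$, and $\E_{\mu_s}\norm{\nabla^2\hat L}_{\HS}^2\le\lambda^2\cH$. For $\varepsilon\in(0,1)$ choose a positive integer $N$ and a learning rate $\eta$ by
\[
K=e^{4B^2/s+\Lambda}\Big(\frac4\varepsilon\Big)^{2\Lambda},\qquad
T=\frac c2\log\frac{8K}{\varepsilon^2},\qquad
N\ge\frac{KT^2\cH}{\varepsilon^2},\qquad
\eta=\frac{1-e^{-T/N}}\lambda .
\]
Then for every sample the law of $\omega_N$ is within total variation distance $\varepsilon$ of $\mu_s$. Moreover,
\begin{equation}\label{eq:risk}
\E\,\cR_M(\omega_N)\le\inf_{\omega^*}\Big\{\E_{\xi\sim\gamma}\cR_0(\omega^*+\xi)+\frac\lambda2\norm{\omega^*}^2\Big\}+\frac{M^2}{4sn}+M\varepsilon .
\end{equation}
If $\sigma\in C^2$ and $|\sigma''|\le L'$, then $\cH$ can be chosen size-free for depth-2 nets and for fully connected nets of any fixed depth.
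\end{theorem}

With Theorem \ref{thm:any}, this makes $N$ size-free for $\tanh$ and sigmoid nets of any fixed depth at every $\lambda>0$. With Theorem \ref{thm:main}, it does so for depth-2 SoftPlus nets, for $\lambda>\lambda_*$ under MSE and for all $\lambda>0$ under BCE. The number of steps in \cite{KJM} contains the factor $p^3d^3C_{PI}^2$.

For a centered depth-2 net, the infimum in \eqref{eq:risk} is at most $\cR^*+O(\sqrt s)$ with a size-free constant (Claim \ref{clm:smooth}). Here $\cR^*$ is the optimal regularized risk, the benchmark of \cite{KJM}. So the temperature can also be chosen independently of the size.

\subsection{Sketch of the Proofs}

For Theorem \ref{thm:main} we average the test function over $W$ under the \emph{prior}, not under the conditional Gibbs measure. The prior does not depend on $\theta$, so no derivative ever falls on the backbone. The price is the product $\E_We^{U}\cdot\E_We^{-U}$, which is size-free when $\lambda>\lambda_*$. A weighted estimate for the Ornstein--Uhlenbeck semigroup shows that the fluctuation in $W$ costs no more than this. For Theorem \ref{thm:sharp} we build a backbone that forces the same product as a lower bound.

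For Theorem \ref{thm:any} we observe that resampling one neuron from its conditional law lowers the loss, on average, at least as much as resampling it from its reference law. By convexity these gains add up to a size-free drift towards small loss. The drift survives if we freeze every neuron that currently sees a rugged landscape, because those neurons carry only a fraction of the residual. Where the loss is small, the Gibbs measure is comparable to a product measure.

\section{Discussion}

The size of a net is thus not what makes its Gibbs measure hard to sample. The Villani threshold of \cite{KJM} is unnecessary at depth 2 with bounded gates. Half of it is the exact point above which the earlier layers stop mattering for the Poincar\'e constant.

The results have limits. The constants are exponential in $1/s$, and Theorem \ref{thm:sharp}(a) shows that this is unavoidable in general. For deep nets the exponent contains $B^2/s$, so the mean-field scaling is covered only at depth 2 and for parallel branches. The bound \eqref{eq:risk} controls the prediction error but not the weight penalty of the iterate, which grows with the number of weights at any fixed temperature.

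Two questions remain. (a) The backbones in Theorem \ref{thm:sharp} have one trainable weight followed by frozen layers. Does a threshold persist, as the depth grows, when every layer is trained? (b) Does Theorem \ref{thm:any}(a) extend to SoftPlus or ReLU gates under the squared loss?

\begin{thebibliography}{99}\small
\bibitem{AS} S. Aida, I. Shigekawa. Logarithmic Sobolev inequalities and spectral gaps: perturbation theory. \emph{J. Funct. Anal.} 126, 1994.
\bibitem{BBCG} D. Bakry, F. Barthe, P. Cattiaux, A. Guillin. A simple proof of the Poincar\'e inequality for a large class of probability measures. \emph{Electron. Commun. Probab.} 13, 2008.
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BP} G. Brigati, F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. Preprint, 2024.
\bibitem{Cat} O. Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS, 2007.
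\bibitem{CRW} F. Chen, Z. Ren, S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.
\bibitem{CEL} S. Chewi, M. Erdogdu, M. Li, R. Shen, M. Zhang. Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev. \emph{Found. Comput. Math.}, 2024.
\bibitem{CNZ} S. Chewi, A. Nitanda, M. Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440.
\bibitem{Dal} A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. \emph{J. R. Stat. Soc. B} 79, 2017.
\bibitem{Dav} E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. \emph{Amer. J. Math.} 109, 1987.
\bibitem{FKS} E. Fabes, C. Kenig, R. Serapioni. The local regularity of solutions of degenerate elliptic equations. \emph{Comm. PDE} 7, 1982.
\bibitem{FMZ} Y. Freund, Y.-A. Ma, T. Zhang. When is the convergence time of Langevin algorithms dimension independent? \emph{JMLR} 23, 2022.
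\bibitem{GJM} P. Gopalani, S. Jha, A. Mukherjee. Global convergence of SGD for logistic loss on two layer neural nets. \emph{TMLR}, 2024.
\bibitem{GM} P. Gopalani, A. Mukherjee. Global convergence of SGD on two layer neural nets. \emph{Inf. Inference} 14, 2025.
\bibitem{HWV} I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. \emph{NeurIPS}, 2025.
\bibitem{KJM} D. Kumar, S. Jha, A. Mukherjee. Langevin Monte-Carlo provably learns depth two neural nets at any size and data. \emph{TMLR}, 2026. arXiv:2503.10428.
\bibitem{LJ} S. Lifson, J. Jackson. On the self-diffusion of ions in a polyelectrolyte solution. \emph{J. Chem. Phys.} 36, 1962.
\bibitem{LY} S. L. Lu, H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. \emph{Comm. Math. Phys.} 156, 1993.
\bibitem{Nit} A. Nitanda. Improved particle approximation error for mean field neural networks. \emph{NeurIPS}, 2024.
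\bibitem{RRT} M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics. \emph{COLT}, 2017.
\bibitem{SKF} Z. Sun, D. Kumar, A. Frangi, A. Mukherjee, M. Sun. Convergent stochastic training of multi-headed attention and understanding LoRA. arXiv:2605.07959.
\bibitem{TJB} N. Tiwary, M. Jhajharia, A. Banerjee. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578.
\bibitem{TGH} M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
\bibitem{Wang} S. Wang. Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. arXiv:2408.03283.
\end{thebibliography}

\appendix

\section{Proofs of Main Theorems}

\subsection{Conventions and Standard Facts}

In this appendix we divide the weights by $\sqrt v$, so that $\gamma$ is standard Gaussian. The resulting Poincar\'e and log-Sobolev constants must be multiplied by $v$ at the end. We write $|\cdot|$ for Euclidean norms, $\norm\cdot$ for the norm of $L^2(\gamma)$, and $\E_W$ for the Gaussian average over $W$. Since $\mu_s\le\gamma/Z$, both inequalities extend to Lipschitz test functions. We use the following classical facts, for which see \cite{BGL}.

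\begin{enumerate}
\item[(F1)] The measure $\gamma$ has $C_{PI}=C_{LSI}=1$. A $K$-Lipschitz $F$ satisfies $\E e^{t(F-\E F)}\le e^{t^2K^2/2}$. By Talagrand's inequality, $W_2(\psi^2\gamma,\gamma)\le2\norm{\nabla\psi}$ when $\norm\psi=1$.
\item[(F2)] For the Ornstein--Uhlenbeck semigroup $P_t$ and Lipschitz $g,h$,
$\ \mathrm{Cov}_\gamma(g,h)=\int_0^\infty e^{-t}\,\E_\gamma[\nabla h\cdot P_t\nabla g]\,dt$.
\item[(F3)] Reweighting a measure by $e^{-V}$ multiplies each constant by at most $e^{\sup V-\inf V}$ (Holley--Stroock). Both constants tensorize, and $C_{PI}\le C_{LSI}$. Also $\Ent(g^2)\le\Ent((g-\E g)^2)+2\Var(g)$ (Rothaus).
\item[(F4)] For a product measure, $\Var(g)\le\sum_j\E\,\Var_j(g)$, where $\Var_j$ is the variance in the $j$th factor (Efron--Stein).
\end{enumerate}

Define $S=\sqrt{2/(sn)}\,(f(x_i;\omega))_{i\le n}$ and $\Phi(S)=\frac2{sn}\sum_i\ell(\sqrt{sn/2}\,S_i,y_i)$, so that $U=\Phi(S)$.

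\begin{claim}\label{clm:basic}
The function $\Phi$ is nonnegative and convex, with $1$-Lipschitz gradient. Every such function has $|\nabla\Phi|\le\sqrt{2\Phi}$, so $\sqrt{2\Phi}$ is $1$-Lipschitz. For each $\theta$, the map $W\mapsto S$ is $\sqrt\Lambda$-Lipschitz, and $\bar S=\E_WS$ satisfies
\[
|\bar S|\le b_0\sqrt{2/s},\qquad \E_W|S-\bar S|^2\le\Lambda,\qquad \Phi(\bar S)\le2B^2/s,\qquad \E_WU\le\Phi(\bar S)+\tfrac12\E_W|S-\bar S|^2 .
\]
\end{claim}

\begin{proof}
Both losses have $0\le\ell''\le1$. The gradient bound follows from $0\le\Phi(S-\nabla\Phi(S))\le\Phi(S)-\frac12|\nabla\Phi(S)|^2$. By Cauchy--Schwarz each $S_i$ is $\sqrt{\Lambda/n}$-Lipschitz in $W$, and so has variance at most $\Lambda/n$. If $|f|\le b_0$, then $\ell\le B^2/2$ for MSE and $\ell\le\log2+b_0\le B^2$ for BCE. The last bound is Taylor's inequality at $\bar S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

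In the next two lemmas $F\ge0$ is a $\sqrt\Lambda$-Lipschitz function on a Gaussian space, with $\Lambda<1$. Put $F_0=\E_\gamma F$ and $\norm h_*=\norm{e^{-F^2/4}h}$. Coupling $\psi^2\gamma/\norm\psi^2$ with $\gamma$ by (F1) gives
\begin{equation}\label{eq:T}
\Big|\int(F-F_0)\psi^2\,d\gamma\Big|\le2\sqrt\Lambda\,\norm\psi\norm{\nabla\psi},\qquad
\norm{F\psi}\le(F_0+1)\norm\psi+2\sqrt\Lambda\,\norm{\nabla\psi}.
\end{equation}
The second bound uses $\norm F\le F_0+1$.

\begin{lemma}[{\bf Weighted Semigroup Bound}]\label{lem:semi}
For $t>0$, $\vartheta=\tanh(t/2)$ and $h\in C_c^\infty$,
\[
\norm{P_th}_*\le\frac1{\sqrt{(1-\Lambda)\vartheta}}\exp\Big(\frac{\Lambda F_0^2}{2(1-\Lambda^2)}\Big)\norm h_* .
\]
\end{lemma}

\begin{proof}
Let $\varphi=e^{-F^2/4}h$. Fix $b,b'\in\R$ and a smooth path $(\beta_r)_{0\le r\le t}$ from $b$ to $b'$. Set $\psi_r=e^{-\beta_rF}P_r(e^{bF}\varphi)$, so that $\psi_0=\varphi$. The function $P_r(e^{bF}\varphi)$ is bounded and Lipschitz, and has bounded second derivatives for $r>0$. So we may differentiate and integrate by parts:
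\[
\tfrac12\tfrac{d}{dr}\norm{\psi_r}^2=-\norm{\nabla\psi_r}^2+\beta_r^2\int|\nabla F|^2\psi_r^2\,d\gamma-\dot\beta_r\int F\psi_r^2\,d\gamma
\le\big(\Lambda\beta_r^2+\Lambda\dot\beta_r^2-\dot\beta_rF_0\big)\norm{\psi_r}^2 .
\]
The inequality uses \eqref{eq:T} and $2xy\le x^2+y^2$. Write $\Sigma=b+b'$ and $\Delta=b-b'$. The path with $\ddot\beta=\be$-free notation, namely the solution of $\ddot\beta=\beta$ with these endpoints, has $\int_0^t(\beta^2+\dot\beta^2)=\frac12(\vartheta\Sigma^2+\Delta^2/\vartheta)$. Since $e^{-F^2/4}\le e^{b'^2-b'F}$, we obtain
\[
e^{-b^2}\norm{P_t(e^{bF}\varphi)}_*\le e^{q(\Sigma,\Delta)}\norm\varphi,\qquad
q=-\Sigma\Delta+\Delta F_0+\tfrac\Lambda2\big(\vartheta\Sigma^2+\Delta^2/\vartheta\big).
\]
The quadratic $q$ has the critical point $\Sigma_\star=F_0/(1-\Lambda^2)$, $\Delta_\star=\Lambda\vartheta\Sigma_\star$. Its value there is $q_\star=\Lambda\vartheta F_0^2/(2(1-\Lambda^2))$. For each $b$ choose $b'$ so that $(\Sigma,\Delta)=(\Sigma_\star+z,\Delta_\star+\vartheta z)$ for some $z$. Then $q=q_\star-(1-\Lambda)\vartheta z^2$ and $db=\frac{1+\vartheta}2dz$. Finally $h=\pi^{-1/2}\int e^{-b^2}e^{bF}\varphi\,db$, so Minkowski's inequality and $\vartheta\le1$ give the claim.
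\end{proof}

\begin{lemma}[{\bf Distance to the Prior Mean}]\label{lem:head}
For $g\in C_c^\infty$,
\[
\norm{g-\E_\gamma g}_*^2\le\frac{9(F_0+3)^2}{(1-\Lambda)^3}\exp\Big(\frac{\Lambda F_0^2}{1-\Lambda^2}\Big)\norm{\nabla g}_*^2 .
\]
\end{lemma}

\begin{proof}
Put $\bar g=g-\E_\gamma g$, $X=\norm{\bar g}_*$, $Y=\norm{\nabla g}_*$ and $H=\norm{F\bar g}_*$. We may assume $X>Y$. Apply Lemma \ref{lem:semi} to each component of $\nabla g$, and use $\int_0^\infty e^{-t}\tanh(t/2)^{-1/2}dt=1+\pi/2<3$. This gives
\[
\int_0^\infty e^{-t}\norm{P_t\nabla g}_*\,dt\le JY,\qquad J=\frac3{\sqrt{1-\Lambda}}\exp\Big(\frac{\Lambda F_0^2}{2(1-\Lambda^2)}\Big).
\]
By (F2) with $h=\bar ge^{-F^2/2}$, we have $X^2\le(Y+\sqrt\Lambda H)JY$. By \eqref{eq:T} with $\psi=\bar ge^{-F^2/4}$,
\[
H\le(F_0+1)X+2\sqrt\Lambda\,\big(Y+\tfrac12\sqrt\Lambda H\big).
\]
Solving for $H$ gives $Y+\sqrt\Lambda H\le\frac{(1+\Lambda)Y+(F_0+1)X}{1-\Lambda}\le\frac{F_0+3}{1-\Lambda}X$. Hence $X\le\frac{F_0+3}{1-\Lambda}JY$.
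\end{proof}

\begin{prop}[{\bf Gluing Without Derivatives}]\label{prop:glue}
Let $F(\theta,W)\ge0$ be measurable, and $\sqrt\Lambda$-Lipschitz in $W$ with $\Lambda<1$. Suppose $0\le m_-\le\E_WF\le m_+$ for all $\theta$. Then the measure proportional to $e^{-F^2/2}\gamma$ has
\[
C_{PI}\le\frac{18(m_++3)^2}{(1-\Lambda)^3}\exp\Big(\frac{m_+^2}{2(1-\Lambda)}-\frac{m_-^2}{2(1+\Lambda)}\Big).
\]
\end{prop}

\begin{proof}
Let $V=F^2/2$. Then $e^V=\E e^{\zeta F}$ for a standard normal $\zeta$, and $e^{-V}\le e^{z^2/2-zF}$ for every real $z$. So (F1) gives, for all $\theta$,
\[
\E_We^{V}\le I_+:=(1-\Lambda)^{-1/2}e^{m_+^2/(2(1-\Lambda))},\qquad
\E_We^{-V}\le I_-:=e^{-m_-^2/(2(1+\Lambda))}.
\]
For $g\in C_c^\infty$ let $G(\theta)=\E_Wg$. By Cauchy--Schwarz, $|\nabla G|^2\le I_+\,\E_W[|\nabla_\theta g|^2e^{-V}]$. The Gaussian Poincar\'e inequality in $\theta$ then gives
\[
\int(G-\E_\gamma G)^2e^{-V}d\gamma\le I_-\Var_\gamma(G)\le I_-I_+\int|\nabla_\theta g|^2e^{-V}d\gamma .
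\]
Lemma \ref{lem:head}, applied for each $\theta$, bounds $\int(g-G)^2e^{-V}d\gamma$ by a multiple of $\int|\nabla_Wg|^2e^{-V}d\gamma$. Its exponent is at most $\frac{\Lambda m_+^2}{1-\Lambda^2}\le\frac{m_+^2}{2(1-\Lambda)}-\frac{m_-^2}{2(1+\Lambda)}$. Combine the two bounds using $(x+y)^2\le2x^2+2y^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $\mathbf y=\sqrt{2/(sn)}\,(y_i)_i$ and $F=|S-\mathbf y|$, so that $U=F^2/2$. By Claim \ref{clm:basic}, $\E_WF$ differs from $|\mathbf y|$ by at most $\E_W|S|\le m_0$. Take $m_+=|\mathbf y|+m_0\le m$ and $m_-=(|\mathbf y|-m_0)_+$. Then $m_-^2\ge m_+^2-4m_0m_+$, so the exponent in Proposition \ref{prop:glue} is at most $\frac{\Lambda m^2}{1-\Lambda^2}+2m_0m$.

(b) Since $|\ell'|\le1$, the function $U$ is $K$-Lipschitz in $W$ with $K^2=2\Lambda/s$. Also $\E_WU\le2B/s+K$. The function $F=\sqrt{2(U+K^2)}$ is $2^{-1/2}$-Lipschitz in $W$ and defines the same measure. Apply Proposition \ref{prop:glue} with $1/2$ in place of $\Lambda$, with $m_-=0$ and with $m_+^2=2(2B/s+K+K^2)$.
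\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

We use one data point, with label $y$, and a scalar $\theta$. For a standard Gaussian $w\in\R^p$ let
\[
Q(w)=\frac1s\Big(y-p^{-1/2}\sum_j\tanh(\sqrt v\,w_j)\Big)^2 .
\]
This function is bounded and Lipschitz.

{\bf Step 1: We have $\mathsf P_p\ge\frac v4\,\E e^{Q}\,\E e^{-Q}$.}
Take disjoint closed intervals $I_1,\dots,I_d\subset(0,1)$, each of length $1/(2d)$. Take a smooth $1$-periodic curve $u$ in the unit ball of $\R^d$ that equals the basis vector $e_k$ on $I_k$. Let $\phi_\theta=u(M\theta)$. When $M\theta\in I_k+\mathbb Z$ we have $U=Q_k$, the value of $Q$ at the $k$th column of $W$. The $Q_k$ are i.i.d. under $\gamma$. Define
\[
T_k(\theta)=\int_0^\theta 2d\,\mathbf 1\{Mt\in I_k+\mathbb Z\}\,dt,\qquad
q_k=\frac{e^{Q_k}}{\sum_le^{Q_l}},\qquad g=\sum_kq_kT_k .
\]
Since $|T_k-\theta|\le1/M$ and $\sum_kq_k=1$, both $g-\theta$ and $\nabla_Wg$ are uniformly $O(1/M)$ for fixed $d$. Also $\partial_\theta g=2dq_k$ when $M\theta\in I_k+\mathbb Z$, and $\partial_\theta g=0$ elsewhere.

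Let $M\to\infty$. By the Riemann--Lebesgue lemma, each $1$-periodic function of $M\theta$ may be replaced by its mean. Hence
\[
\lim_M\ \inf_{c}\int(g-c)^2e^{-U}d\gamma\ge\tfrac12\E e^{-Q},\qquad
\lim_M\int|\nabla g|^2e^{-U}d\gamma=2d\sum_k\E\big[q_k^2e^{-Q_k}\big]=2\,\E\Big[\Big(\frac1d\sum_ke^{Q_k}\Big)^{-1}\Big].
\]
As $d\to\infty$, the last quantity tends to $2/\E e^Q$ by the law of large numbers. This proves Step 1.

{\bf Step 2: Parts (a) and (b).}
Let $\bar\sigma(r)=\E\tanh(r+\sqrt v\,w_1)$. Then $\bar\sigma(0)=0$, and $\zeta=\bar\sigma'(0)\le1$ tends to $1$ as $s\to0$. Shifting each $\sqrt v\,w_j$ by $t/\sqrt p$ costs relative entropy $\lambda t^2/s$. After the shift the output has mean $o_p(t)=\sqrt p\,\bar\sigma(t/\sqrt p)$ and variance at most $v$. By the Gibbs variational principle, for every $t$,
\[
s\log\E e^{Q}\ge(y-o_p(t))^2-\lambda t^2,\qquad
s\log\E e^{-Q}\ge-(y-o_p(t))^2-v-\lambda t^2 .
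\]
Let $\lambda>1$ and $y=B_y$. As $p\to\infty$ we have $o_p(t)\to\zeta t$. Optimizing each bound over $t$ gives
\[
s\log\sup_p\mathsf P_p\ge\frac{\lambda B_y^2}{\lambda-\zeta^2}-\frac{\lambda B_y^2}{\lambda+\zeta^2}-v+s\log\frac v4 .
\]
The right side tends to $2\lambda B_y^2/(\lambda^2-1)$ as $s\to0$. Theorem \ref{thm:main}(a) with $b_0=0$ gives the matching upper bound, which proves (a).

Now let $\lambda<1$ and $y=0$, with $s$ so small that $\zeta^2>\lambda$. Choose $r$ with $\bar\sigma(r)^2>\lambda r^2$. Taking $t=r\sqrt p$ in the first bound and $t=0$ in the second proves (b).

{\bf Step 3: Part (c).}
Take $y=0$, $d=1$ and a large number $k$. Let $\phi_\theta\in[0,1]$ be smooth, equal to $1$ for $\theta\le k+1/k$ and equal to $0$ for $\theta\ge k+2/k$. On these two sets $U=Q$ and $U=0$ respectively. Fix $\psi\in C_c^\infty(\R^p)$ with $\norm\psi=1$, supported in the nonempty open set $\{Q>p/(2s)\}$. Put
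\[
g=\min\{1,k(\theta-k)_+\}\,\psi(W),\qquad \pi_k=\gamma(\theta\ge k).
\]
Since $\gamma(\theta\ge k+2/k)/\pi_k\to e^{-2}>1/8$, for large $k$ we have
\[
\int g^2e^{-U}d\gamma\ge\pi_k/8,\qquad
\int|\nabla g|^2e^{-U}d\gamma\le\pi_k\big(k^2e^{-p/(2s)}+\norm{\nabla\psi}^2\big).
\]
As $U\le p/s$, the support of $g$ has $\mu_s$-measure at most $e^{p/s-k^2/2}$. Jensen's inequality therefore gives $\Ent_{\mu_s}(g^2)\ge(k^2/2-p/s)\,\E_{\mu_s}g^2$. Letting $k\to\infty$ yields $2\,\mathsf{LS}_p/v\ge e^{p/(2s)}/16$. \qed

\begin{remark}
For a fixed test function, all the integrals above are continuous under pointwise convergence of $\phi$. By universal approximation, the backbone can therefore be one trainable weight, followed by a frozen $\tanh$ net and a projection onto the unit ball.
\end{remark}

\subsection{Proof of Theorem \ref{thm:any}}\label{app:any}

The main step is a version of the Holley--Stroock principle for convex interactions. It pays for the sum of the \emph{squared} diameters of the summands.

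\begin{prop}\label{prop:convex}
Let $\nu=\nu_1\otimes\dots\otimes\nu_p$ be a product of probability measures on Euclidean spaces, each with log-Sobolev constant at most $c$. Let $S=\sum_j\varphi_j(w_j)$, where $\varphi_j$ takes values in a subset of $\R^n$ of diameter at most $d_j$. Put $\kappa=\sum_jd_j^2$. Let $\Phi\ge0$ be convex with $1$-Lipschitz gradient, and suppose $\Phi(\E_\nu S)=0$. Then $\mu\propto e^{-\Phi(S)}\nu$ has
\[
C_{PI}\le10c\,e^{49\kappa}.
\]
If $S$ is also $\sqrt\Lambda$-Lipschitz, then $C_{LSI}\le Cc(1+c\Lambda)e^{C\kappa}$.
\end{prop}

\begin{proof}
We may assume $\kappa>0$. Put $U=\Phi(S)$ and $F=\sqrt{2U}$. A \emph{$j$-fibre} is a set on which only $w_j$ varies. By Claim \ref{clm:basic}, $F$ changes by at most $d_j$ along a $j$-fibre.

Call a $j$-fibre \emph{active} if $d_j\inf F\le8\kappa$, where the infimum is over the fibre. Let $\iota_j$ be the indicator of this event, which does not depend on $w_j$. On an active fibre, $U$ oscillates by at most $d_j\inf F+d_j^2/2\le8.5\kappa$.

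For $R\ge0$ let $\rho=e^{-(U-R)_+}\nu$, and let $\E_j$ be the conditional average under $\rho$ on a $j$-fibre. For bounded smooth $g$, (F3) on each active fibre gives
\begin{equation}\label{eq:E}
\cE(g):=\sum_j\int\iota_j(g-\E_jg)^2d\rho\le c\,e^{8.5\kappa}\int|\nabla g|^2d\rho .
\end{equation}

{\bf Step 1: The loss has a negative drift.}
The density of $\rho$ is a nonincreasing function of $U$. So by Chebyshev's association inequality and the smoothness of $\Phi$,
\[
\E_jU-U\le\int U\,d\nu_j-U\le\langle\nabla\Phi(S),\E_\nu\varphi_j-\varphi_j\rangle+d_j^2/2 .
\]
By convexity, the inner products summed over \emph{all} $j$ are at most $\Phi(\E_\nu S)-U=-U$. Each of them is at most $Fd_j$ in absolute value. An inactive $j$ has $d_jF>8\kappa$, and so $Fd_j\le F^2d_j^2/(8\kappa)$. Dropping the inactive terms thus costs at most $F^2/8=U/4$. Therefore
\begin{equation}\label{eq:drift}
\sum_j\iota_j(\E_jU-U)\le-\tfrac34U+\tfrac\kappa2 .
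\end{equation}

{\bf Step 2: A Hardy inequality.}
Let $h=e^{U/(16\kappa)}$. Changing $w_j$ changes $U$ by at most $Fd_j+d_j^2/2$. The squares of these bounds sum to at most $4\kappa U+\kappa^2/2$. On active fibres we may use $e^x\le1+x+x^2$, which holds for $|x|\le1$. With \eqref{eq:drift} this gives
\[
\sum_j\iota_j\Big(1-\frac{\E_jh}h\Big)\ge\frac1{16\kappa}\Big(\frac34U-\frac\kappa2-\frac U4-\frac\kappa{32}\Big)\ge\frac{U-2\kappa}{32\kappa}.
\]
Multiply by $g^2$ and integrate against $\rho$. Since $(\E_jg)^2\le\E_j(g^2/h)\,\E_jh$, the left side is at most $\cE(g)$. Hence
\begin{equation}\label{eq:hardy}
\int Ug^2d\rho\le32\kappa\,\cE(g)+2\kappa\int g^2d\rho .
\end{equation}

{\bf Step 3: The region of small loss.}
Take $R=81\kappa/2$. Let $\chi$ equal $1$ for $F\le4\sqrt\kappa$, equal $0$ for $F\ge8\sqrt\kappa$, and be linear in $F$ in between. Since $\E_\nu U\le\kappa/2$, we have $\int\chi\,d\nu>0$. Subtract a constant from $g$ so that $\int\chi g\,d\nu=0$.

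Consider a $j$-fibre on which $\chi$ is not identically zero. Since $d_j\le\sqrt\kappa$, this fibre is active and has $F\le9\sqrt\kappa$ throughout. Thus $\rho=\nu$ on it. Moreover
\[
\chi g-\E_j\chi\,\E_jg=(\chi-\E_j\chi)g+(\E_j\chi)(g-\E_jg),\qquad |\chi-\E_j\chi|\le\frac{d_j}{4\sqrt\kappa}.
\]
So (F4), applied to $\chi g$ under $\nu$, gives
\[
\int_{U\le8\kappa}g^2d\rho\le\int\chi^2g^2d\nu\le2\cE(g)+\tfrac18\int g^2d\rho .
\]
By \eqref{eq:hardy}, $\int_{U>8\kappa}g^2d\rho\le4\cE(g)+\frac14\int g^2d\rho$. Adding the two bounds gives $\int g^2d\rho\le10\,\cE(g)$. The Poincar\'e bound now follows from \eqref{eq:E} and $e^{-U}\nu\le\rho\le e^Re^{-U}\nu$.

{\bf Step 4: The log-Sobolev inequality.}
Apply the log-Sobolev inequality of $\nu$ to $ge^{-U/2}$. Using $\int e^{-U}d\nu\le1$ and $|\nabla U|^2\le2\Lambda U$, we get
\[
\Ent_\mu(g^2)\le4c\,\E_\mu|\nabla g|^2+(1+2c\Lambda)\,\E_\mu[Ug^2].
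\]
By \eqref{eq:E} and \eqref{eq:hardy} with $R=0$, we have $\E_\mu[Ug^2]\le32\kappa ce^{8.5\kappa}\E_\mu|\nabla g|^2+2\kappa\,\E_\mu g^2$. Apply these bounds to $g-\E_\mu g$, and finish with Rothaus' lemma and the Poincar\'e bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}(a)]
Here $S=\sum_j\varphi_j(w_j)$, where the $w_j$ are the rows of $W$, and we may take $d_j=2B_\sigma|a_j|\sqrt{2/s}$. Thus $\kappa=8B_\sigma^2\norm a_2^2/s$.

For $z\in\R^n$ let $\nu^z\propto e^{-\langle\nabla\Phi(z),S\rangle}\gamma$, which is a product measure. The continuous map $z\mapsto\E_{\nu^z}S$ preserves the closed convex hull of the range of $S$. By Brouwer's theorem it has a fixed point $z$. Then $\mu_s\propto e^{-\tilde\Phi(S)}\nu^z$ with
\[
\tilde\Phi(S)=\Phi(S)-\Phi(z)-\langle\nabla\Phi(z),S-z\rangle .
\]
This function is nonnegative and convex, has $1$-Lipschitz gradient, and vanishes at $z=\E_{\nu^z}S$.

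The tilt lowers the mean of $\langle\nabla\Phi(z),S\rangle$. So by convexity $\Phi(\bar S)\ge\Phi(z)+\langle\nabla\Phi(z),\bar S-z\rangle\ge\Phi(z)$. Claim \ref{clm:basic} then gives $|\nabla\Phi(z)|\le2B/\sqrt s$. By (F3), every factor of $\nu^z$ has log-Sobolev constant at most $c=\exp(6B_\sigma\norm a_\infty B/s)$. Now apply Proposition \ref{prop:convex} to $\tilde\Phi$ and $\nu^z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}(b)]
Let $\mu_\theta$ be the conditional law of $W$ given $\theta$, and let $Z_\theta=\E_We^{-U}$. Since $\E_W|S-\bar S|^2\le\kappa$, Claim \ref{clm:basic} and Jensen's inequality give
\[
e^{-u}\le Z_\theta\le1,\qquad u=(2B^2+4B_\sigma^2\norm a_2^2)/s .
\]
For $g\in C_c^\infty$ let $G(\theta)=\E_{\mu_\theta}g$ and $V(\theta)=\Var_{\mu_\theta}(g)$. Then $\Var_{\mu_s}(g)\le\E_{\mu_s}V+Z^{-1}\Var_\gamma(G)$.

Reveal the blocks of $\theta$ in order, and use the Gaussian Poincar\'e inequality in each block:
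\[
\Var_\gamma(G)\le\sum_k\E_\gamma\big|\E_\gamma[\nabla_{\theta_k}G\mid\theta_{\le k}]\big|^2,\qquad
\nabla_{\theta_k}G=\E_{\mu_\theta}\nabla_{\theta_k}g-\mathrm{Cov}_{\mu_\theta}(g,\nabla_{\theta_k}U).
\]
We have $|\nabla_{\theta_k}U|^2\le2U\,|\partial_{\theta_k}S|_{\HS}^2$ and $2Ue^{-U}\le1$. So the covariance has norm at most $(Ve^u\,\E_W|\partial_{\theta_k}S|_{\HS}^2)^{1/2}$. By the definition of $\Gamma$,
\[
\sum_k\sup_{\theta_{\le k}}\E_\gamma\big[|\partial_{\theta_k}S|_{\HS}^2\,\big|\,\theta_{\le k}\big]\le\Gamma/\lambda .
\]
The conditional Cauchy--Schwarz inequality therefore gives
\[
\Var_\gamma(G)\le2\,\E_\gamma\E_{\mu_\theta}|\nabla_\theta g|^2+2e^u(\Gamma/\lambda)\,\E_\gamma V .
\]
For nonnegative functions of $\theta$ we have $Z^{-1}\E_\gamma\le e^u\,\E_{\mu_s}$. Hence
\[
\Var_{\mu_s}(g)\le(1+2e^{2u}\Gamma/\lambda)\,\E_{\mu_s}V+2e^u\,\E_{\mu_s}|\nabla_\theta g|^2 .
\]
For each $\theta$, part (a) applies to the inputs $\phi_\theta(x_i)$ and bounds $V$ by $Ce^{Cu}\,\E_{\mu_\theta}|\nabla_Wg|^2$. This proves the inequality. The bound on $\Gamma$ is in Claim \ref{clm:fc}.
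\end{proof}

\section{Risk Minimization under LMC}

\subsection{Derivative Bounds for the Nets}

In this subsection the weights are in their original scale.

\begin{claim}\label{clm:fc}
Fully connected nets with a $C^1$ gate have $\Gamma\le\lambda_*\sum_{k=1}^D(5\alpha^2L^2v)^k$. If $\sigma\in C^2$ and $|\sigma''|\le L'$, then $\E_{\mu_s}\norm{\nabla^2\hat L}_{\HS}^2$ has a size-free bound at each fixed depth. At depth 2 this holds for unbounded $\sigma$ too.
\end{claim}

\begin{proof}
Write $W_{D+1}=W$, and put $r_k=\alpha p^{-1/2}\norm{W_k}_{\rm op}$ for $k\ge2$. Under $\gamma$ the $r_k$ are independent. A standard Gaussian matrix with at most $p$ rows and columns has expected norm at most $2\sqrt p$. So by (F1), $\E r_k^2\le5\alpha^2v$, and all moments of $r_k$ are bounded uniformly in $p$. Backpropagation gives $\norm{\nabla_{W_k}f}\le L\norm a_2B_x\prod_{l>k}Lr_l$, which proves the bound on $\Gamma$.

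Let $z_k=W_kh_{k-1}$. Let $J_k$ be the operator norm of its Jacobian in $\omega$, and let $H_k=\sup_{|e|=1}\norm{\nabla^2(e\cdot z_k)}_{\HS}$. Then $J_1\le B_x$ and $H_1=0$. The chain rule gives
\[
J_{k+1}\le B_x+Lr_{k+1}J_k,\qquad H_{k+1}\le r_{k+1}(LH_k+L'J_k^2)+2\alpha LJ_k .
\]
The last term comes from the mixed derivatives in $W_{k+1}$ and the earlier weights. It uses that the Jacobian of $h_k$ has rank at most $p$, and hence Hilbert--Schmidt norm at most $\alpha LJ_k$. Likewise
\[
\norm{\nabla f}\le L\norm a_2J_{D+1},\qquad \norm{\nabla^2f}_{\HS}\le\norm a_2\,(LH_{D+1}+L'J_{D+1}^2).
\]
These bounds are size-free polynomials in the $r_k$, and are constants when $D=0$.

Finally $\nabla^2\hat L=\frac1n\sum_i(\ell''\nabla f\nabla f^\top+\ell'\nabla^2f)$, where $\ell''\le1$ and $\ell'^2\le2\ell$. Using $Ue^{-U}\le1$,
\[
\E_{\mu_s}\norm{\nabla^2\hat L}_{\HS}^2\le\frac2Z\max_i\E_\gamma\big[\norm{\nabla f(x_i)}^4+s\norm{\nabla^2f(x_i)}_{\HS}^2\big].
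\]
By Claim \ref{clm:basic}, $1/Z\le e^{2B^2/s+\Lambda/2}$.
\end{proof}

\begin{claim}\label{clm:smooth}
Consider a centered depth-2 net with $\sigma\in C^2$ and $|\sigma''|\le L'$. Let $\cR^*=\min_W\{\cR_0(W)+\frac\lambda2\norm W_F^2\}$. Then the infimum in \eqref{eq:risk} is at most $\cR^*+\sqrt2B_y\delta+\delta^2/2$, where $\delta=\sqrt v\,\norm a_2B_x\big(L+L'B_xB_y\sqrt{2/\lambda}\big)$.
\end{claim}

\begin{proof}
Let $W^*$ be a minimizer. Comparing with $W=0$ gives $\cR_0(W^*)\le B_y^2$ and $\norm{W^*}_F\le B_y\sqrt{2/\lambda}$. For $\xi\sim\gamma$, the difference $f(x;W^*+\xi)-f(x;W^*)$ has variance at most $v\lambda_*$. Its mean is $\sum_ja_j\psi(w_j^*\cdot x)$, where $\psi(t)=\E\sigma(t+\xi_1\cdot x)-\sigma(t)$ and $\xi_1$ is a row of $\xi$. Here $|\psi'|\le L'B_x\sqrt v$, and $\psi(0)\sum_ja_j=0$ because the head is centered. So the difference has root mean square at most $\delta$. The claim follows since $\sqrt{2\ell}$ is $1$-Lipschitz in $f$.
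\end{proof}

\subsection{Proof of Theorem \ref{thm:lmc}}

We return to the rescaled weights. There the Poincar\'e constant is at most $c$, and $\E_{\mu_s}|\nabla^2U|_{\HS}^2\le\cH$. The discretization argument follows \cite{Dal}, with the Gaussian part integrated exactly; compare \cite{FMZ}. The risk bound is a PAC-Bayes inequality \cite{Cat}.

{\bf Step 1: A warm start.}
By Claim \ref{clm:basic}, $\sqrt{2U}$ is $\sqrt\Lambda$-Lipschitz in $W$ and $\E_WU\le2B^2/s+\Lambda/2$. So (F1) gives $\gamma(U>\log K)\le\varepsilon/4$. Let $\pi_0$ be $\gamma$ conditioned on $U\le\log K$. It is within $\varepsilon/4$ of $\gamma$ in total variation, and $\pi_0\le2K\mu_s$.

Start the diffusion $dX_t=-(X_t+\nabla U(X_t))\,dt+\sqrt2\,dB_t$ from $\pi_0$. It does not explode, because its reversible measure $\mu_s$ is finite. By the Poincar\'e inequality, the law of $X_T$ is within $\frac12\sqrt{2K}e^{-T/c}=\varepsilon/4$ of $\mu_s$.

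{\bf Step 2: Discretization.}
Let $\delta=T/N$, and let $[t]$ be the largest multiple of $\delta$ not exceeding $t$. Solving
\[
dY_t=-(Y_t+\nabla U(Y_{[t]}))\,dt+\sqrt2\,dB_t
\]
over one interval of length $\delta$ gives exactly one step of Definition \ref{def:lmc}, with $\eta\lambda=1-e^{-\delta}$.

For the stationary diffusion, the spectral theorem gives $\E(\psi(X_t)-\psi(X_0))^2\le2t\,\E_{\mu_s}|\nabla\psi|^2$. We apply this to each component of $\nabla U$. The path law of $X$ started from $\pi_0$ is at most $2K$ times the stationary one. So if both processes start from $\pi_0$, Girsanov's theorem with the usual localization gives
\[
\KL\big(\mathrm{Law}(X)\,\big\|\,\mathrm{Law}(Y)\big)\le\frac14\int_0^T\E|\nabla U(X_t)-\nabla U(X_{[t]})|^2dt\le\frac{KT\delta\cH}2\le\frac{\varepsilon^2}2 .
\]
By Pinsker's inequality the two laws are within $\varepsilon/2$. Adding the three errors shows that the law of $\omega_N$ is within $\varepsilon$ of $\mu_s$.

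{\bf Step 3: The risk.}
Let $\hat L_M\le\hat L$ be the empirical version of $\cR_M$. Hoeffding's lemma and the Donsker--Varadhan inequality give, in expectation over the sample,
\[
\E\,\E_{\mu_s}\cR_M\le\E\Big[\E_{\mu_s}\hat L_M+\frac s2\KL(\mu_s\|\gamma)\Big]+\frac{M^2}{4sn}.
\]
The Gibbs measure minimizes $\pi\mapsto\E_\pi\hat L+\frac s2\KL(\pi\|\gamma)$. Compare it with $\pi=N(\omega^*,vI)$ in the original scale, for which $\frac s2\KL(\pi\|\gamma)=\frac\lambda2\norm{\omega^*}^2$. Replacing $\mu_s$ by the law of $\omega_N$ adds at most $M\varepsilon$, which proves \eqref{eq:risk}. The statement about $\cH$ is Claim \ref{clm:fc}. \qed

\end{document}
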